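\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oP}{\overline{P}}
\newcommand{\tg}{\widetilde{g}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Minimax Estimation and Tracking of Mixtures with One Alternating Minimization Step per Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive alternating minimization fits a mixture to a data stream by taking a single EM step on the updated empirical distribution whenever an observation arrives. Niesen, Shah, and Wornell proved convergence along a subsequence for finite mixtures on finite alphabets with all probabilities bounded below. Their analysis gives no rate, so it does not tell how much accuracy is lost by never maximizing the likelihood.

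We show that, for i.i.d.\ data and with a floor on the mixing weights, the current iterate obeys the likelihood-ratio bound on the squared Hellinger risk of maximum likelihood, up to a factor arbitrarily close to one and explicit additive terms. Identifiability, curvature, and bounded likelihood ratios are not required. For mixtures of $I$ arbitrary known densities, the risk is $O((I+\log^2 n)/n)$, which is the worst-case minimax order when $\log^2 n\le I\le n$. For unit-covariance Gaussian mixtures with means in a fixed cube of $\R^d$, the Kullback--Leibler risk has the minimax order $(\log n/\log\log n)^d/n$ when $d\ge2$, and is within a factor $\log\log n$ of it when $d=1$. For independent observations from a finite mixture that drifts at a known Hellinger speed $\varepsilon$, the algorithm with exponential forgetting has the worst-case minimax tracking risk, of order $(I\varepsilon)^{2/3}$, when $\log^2(1/\varepsilon)\le I\le1/\varepsilon$.
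\end{abstract}

\section{Introduction}

\subsection{Background}

Csisz\'ar and Tusn\'ady \cite{ct} showed that the EM algorithm for mixture weights, and with it Cover's portfolio algorithm \cite{cov}, alternately minimizes a divergence $D(P,Q)$ over two convex sets. The data determine the first set and the model determines the second. When the data arrive sequentially, the first set keeps moving. Niesen, Shah, and Wornell \cite{nsw} proposed to make just one pair of minimizations, over the current sets $\mc P_n$ and $\mc Q_n$, at each time $n$. They called this the Adaptive Alternating Minimization (AAM) algorithm and proved the following about its iterates $(P_n,Q_n)$.

\begin{theorem}[\cite{nsw}]\label{thm:nsw}
Let $D$ be continuous on the square of a compact metric space, with modulus of continuity $\omega$. Suppose that the Hausdorff distances from the compact sets $\mc P_n,\mc Q_n$ to compact sets $\mc P,\mc Q$ have sum $\varepsilon_n\to0$, and that the three and four point properties hold at every step. Then
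\[
\liminf_{n\to\infty}D(P_n,Q_n)=\min_{\mc P\times\mc Q}D.
\]
The lower limit is a limit if $\sum_n\omega(2\varepsilon_n)<\infty$.
\end{theorem}

The statistical application in \cite{nsw} is the decomposition of a mixture. There $\varepsilon_n$ is of order $n^{-1/2}$, so only the first conclusion is available. Yet the purpose of the algorithm is to replace maximum likelihood estimation, and this calls for more than convergence. Is its estimate as accurate as the one it replaces?

There are reasons for doubt. On fixed data, the general guarantee for $t$ EM steps is an error of order $1/t$ in the average log-likelihood; see \cite{cl} and the references there. The accuracy $1/n$ therefore calls for about $n$ steps, and in that time the sample doubles. Moreover, mixture likelihoods can be almost flat, their maximizers can jump, and their components can have unbounded ratios. Analyses of warm starts on growing samples that rely on strong convexity, such as \cite{dlh}, do not apply.

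The guarantees that we know for other recursive estimators leave a gap to those for batch estimators. The theory of online EM in \cite{cm} is asymptotic and concerns regular parametric models. For arbitrary mixtures of $I$ components, Soft-Bayes \cite{oll} has average excess loss $O(\sqrt{I\log I/n})$; stochastic mirror descent is studied in \cite{ajk}. For infinite mixtures, the general Kullback--Leibler rate proved for Newton's predictive recursion is about $n^{-1/3}$ \cite{mt,mar}. In contrast, exact and approximate maximizers of the likelihood have nearly parametric risk in Gaussian and related mixtures \cite{sg,zha}. Batch EM has been proposed as a way to obtain such approximate maximizers \cite{cmw}.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, transfers the likelihood-ratio bound on the risk of maximum likelihood to the current AAM iterate. It holds for i.i.d.\ data on general sample and parameter spaces, allows misspecification, and has leading constant arbitrarily close to one. The additive cost depends on the floor imposed on the weights and on how well the target can be approximated above that floor. It is polylogarithmic divided by $n$ in our applications. We obtain the following consequences of the theorem and its proof.
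\begin{itemize}
\item For mixtures of any $I$ known densities, the squared Hellinger risk is $O((I+\log^2n)/n)$ with an absolute constant. In the setting of \cite{nsw}, where all weights are at least $c_0$, it is $O((I+\log^2(1/c_0))/n)$. For $I\le n$, no estimator improves on the order $I/n$ in the worst case (Theorem~\ref{thm:finite}).
\item If a step is taken only after every $\tau$th observation, the risk can be of order $\tau/n$, even with two components (Theorem~\ref{thm:few}).
\item For unit-covariance Gaussian mixtures with means in a fixed cube of $\R^d$, the Kullback--Leibler risk is of minimax order for $d\ge2$. For $d=1$ our bound loses a factor $\log\log n$ (Theorem~\ref{thm:gauss}).
\item For independent observations from a finite mixture that drifts at a known speed $\varepsilon$, exponential forgetting gives the optimal worst-case risk $(I\varepsilon)^{2/3}$, up to a constant, when $\log^2(1/\varepsilon)\le I\le1/\varepsilon$ (Theorem~\ref{thm:track}).
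\end{itemize}

The proof of Theorem~\ref{thm:nsw} pays at every step for the distance between the current problem and its limit. We avoid that comparison. For a fixed mixing distribution, the expected counts of the latent variable can only increase as data arrive. Once the Csisz\'ar--Tusn\'ady inequality is multiplied by the sample size, the motion of the data therefore enters with a favorable sign. This controls a time average of the likelihood on every data sequence. Independence then converts the time average into a bound on the current iterate.

To reach minimax rates we also need a likelihood-ratio bound for convex models of finite dimension that has neither a logarithmic factor nor a boundedness assumption (Lemma~\ref{lem:vol}). The bounds for maximum likelihood that we know have one or the other \cite{bb,ds}.

An AAM step uses the whole empirical distribution. Its cost is independent of $n$ on a finite alphabet, but in general it is higher than that of the recursions in \cite{cm,oll,mt}, which read each observation once. One could also obtain good rates from the static theory by restarting batch EM on frozen blocks of data. The results here show that the AAM recursion attains them by itself.

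\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects three lemmas. Section~\ref{sec:general} describes the algorithm and proves the general risk bound. Section~\ref{sec:stat} applies it to finite mixtures, portfolios, and Gaussian mixtures. Section~\ref{sec:track} treats drifting mixtures, and Section~\ref{sec:conc} concludes.

\section{Notations and Technical Preliminaries}\label{sec:prelim}

Logarithms are natural, and $P\phi\defeq\int\phi\,dP$. Expectations of suprema are outer expectations when necessary. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. For probability densities $f,f'$, let $D(f\Vert f')$ be the Kullback--Leibler divergence and let
\[
h^2(f,f')\defeq1-\int\sqrt{ff'}.
\]
Then $h$ is a metric, $2h^2\le D$, and the total variation distance is at most $\sqrt2\,h$. The function $h^2$ is jointly convex and is subadditive over product measures.

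For a probability measure $P$, let $\mc U(P)$ be the set of measurable functions $x\ge0$ with $Px\le1$. On this set define $\rho(x)\defeq1-P\sqrt x\in[0,1]$. Note that
\begin{equation}\label{eq:rho}
2\rho(x)=P(1-\sqrt x)^2+(1-Px)\ge P(1-\sqrt x)^2.
\end{equation}
If $P$ has density $f$, then $\rho(f'/f)=h^2(f,f')$.

\subsection{Some Lemmas}

The first three parts of the next lemma are variants of familiar comparisons between divergences \cite{vdg,yb}.

\begin{lemma}\label{lem:elem}
Let $x,z\in\mc U(P)$.
\begin{itemize}
\item[(a)] If $x\ge1/4$, then $-P\log x\le6\rho(x)$.
\item[(b)] If $0<z\le e^\Lambda x$ with $\Lambda\ge1$, then $P\log(z/x)\le10\Lambda\rho(x)$. In particular, $D(f\Vert f')\le10\Lambda h^2(f,f')$ whenever $f\le e^\Lambda f'$.
\item[(c)] $\rho((1+x)/2)\ge\rho(x)/12$.
\item[(d)] If $x,z\ge1/2$, then $\rho(\frac78x+\frac18z)\ge\frac12\rho(x)-\frac14\rho(z)$.
\end{itemize}
\end{lemma}
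\begin{IEEEproof}
Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$,
\begin{equation}\label{eq:log}
-\log x\le2(1-\sqrt x)+2(1-\sqrt x)^2\qquad\text{where }x\ge1/4.
\end{equation}
Together with \eqref{eq:rho}, this gives (a).

For (b), we check the pointwise inequality
\[
\log(z/x)\le2(\sqrt z-\sqrt x)+4\Lambda(1-\sqrt x)^2.
\]
Where $x\ge1/4$, add $\log z\le2(\sqrt z-1)$ to \eqref{eq:log}. Where $x<1/4$ and $z\ge x$, the right side is at least $\Lambda$. Where $z<x<1/4$, we have $\log(z/x)\le2(\sqrt z-\sqrt x)/\sqrt x\le2(\sqrt z-\sqrt x)$. Integration gives the bound $(2+8\Lambda)\rho(x)$.

For (c), put $\bar x=(1+x)/2$. Then
\[
|\sqrt{\bar x}-1|=|\sqrt x-1|\,\frac{\sqrt x+1}{2(\sqrt{\bar x}+1)}\ge\frac{|\sqrt x-1|}{2+\sqrt2}
\]
and $1-P\bar x=(1-Px)/2$. Use the identity in \eqref{eq:rho} and $(2+\sqrt2)^2<12$.

For (d), concavity gives $\sqrt{x+(z-x)/8}\le\sqrt x+(z-x)/(16\sqrt x)$. It remains to observe that, by \eqref{eq:rho},
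\begin{align*}
P\frac{z-x}{\sqrt x}&=2P(\sqrt z-\sqrt x)+P\frac{(\sqrt z-\sqrt x)^2}{\sqrt x}\\
&\le2\big(\rho(x)-\rho(z)\big)+4\sqrt2\big(\rho(x)+\rho(z)\big)\le8\rho(x)+4\rho(z).
\end{align*}
\end{IEEEproof}

The next proof combines three known devices: averaging with the true density \cite{vdg}, shrinking a convex set toward one of its points \cite{bk}, and localizing by a Gibbs measure of the risk \cite{cat}.

\begin{lemma}\label{lem:vol}
Let $Y_1,\dots,Y_n$ be independent, and let $p_1,\dots,p_n\in(0,1/M]$ sum to one. Put $\oP=\sum_ip_i\delta_{Y_i}$ and $P=\E\oP$. If $\mc X\subset\mc U(P)$ is nonempty, convex, and of affine dimension at most $r$, then
\[
\E\sup_{x\in\mc X}\Big\{\oP\log x+\frac{\rho(x)}{12}\Big\}\le\frac{10r}{M}.
\]
\end{lemma}
\begin{IEEEproof}
The span of $\mc X$ has finite dimension. After discarding one $P$-null set, which the $Y_i$ almost surely avoid, we may therefore regard $\mc Z\defeq\{(1+x)/2:x\in\mc X\}$ as a bounded convex subset of $L^1(P)$. Let $dz$ be Lebesgue measure on its affine hull, or a unit mass if $\mc Z$ is a point. Define
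\[
U(z)\defeq M\oP\log z,\qquad S(z)\defeq\tfrac12U(z)+\tfrac M2\rho(z),\qquad
Z\defeq\int_{\mc Z}e^{-M\rho(z)/2}dz\in(0,\infty).
\]
Since $Mp_i\le1$, independence, Jensen's inequality, and $v\le e^{v-1}$ give
\[
\E e^{U(z)/2}\le\prod_i\big(\E\sqrt{z(Y_i)}\big)^{Mp_i}\le e^{-M\rho(z)}.
\]
Consequently,
\begin{equation}\label{eq:up}
\E\log\int_{\mc Z}e^{S(z)}dz\le\log Z.
\end{equation}

Put $V(z)\defeq\frac1{16}U(z)-\frac M8\rho(z)$. For $z',z\in\mc Z$, concavity of $U$ and Lemma~\ref{lem:elem}(d) give
\[
S(\tfrac78z'+\tfrac18z)\ge\tfrac7{16}U(z')+\tfrac M4\rho(z')+V(z).
\]
Restrict the integral of $e^S$ to $\frac78z'+\frac18\mc Z\subset\mc Z$ and change variables. As $z'$ is arbitrary,
\begin{equation}\label{eq:low}
\log\int_{\mc Z}e^{S}dz\ge-r\log8+\sup_{z'\in\mc Z}\big\{\tfrac7{16}U(z')+\tfrac M4\rho(z')\big\}+\log\int_{\mc Z}e^{V}dz.
\end{equation}
By Lemma~\ref{lem:elem}(a), $\E V(z)\ge-M\rho(z)/2$. Jensen's inequality for the probability measure $e^{-M\rho/2}dz/Z$ then shows that the last term of \eqref{eq:low} has expectation at least $\log Z$. Comparing with \eqref{eq:up} and multiplying by $32/(7M)$, we obtain
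\[
\E\sup_{z\in\mc Z}\big\{2\oP\log z+\tfrac87\rho(z)\big\}\le\frac{32\log8}{7}\,\frac rM\le\frac{10r}M.
\]
The lemma follows from $(1+x)/2\ge\sqrt x$ and Lemma~\ref{lem:elem}(c).
\end{IEEEproof}

For minimax lower bounds we use Assouad's lemma in the following form.

\begin{lemma}[{\cite[Section 2.7]{tsy}}]\label{lem:ass}
For $\sigma\in\{-1,1\}^r$, let $\mathbb P_\sigma$ be a law of the data and $f_\sigma$ a density. Let $\Delta$ denote Hamming distance. Suppose that $h^2(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/2$ whenever $\Delta(\sigma,\sigma')=1$, and that $h^2(f_\sigma,f_{\sigma'})\ge v\Delta(\sigma,\sigma')$ for all $\sigma,\sigma'$. Then every estimator $\hat f$ satisfies $\max_\sigma\E_\sigma h^2(f_\sigma,\hat f)\ge crv$.
\end{lemma}

\section{Risk of Adaptive Alternating Minimization}\label{sec:general}

\subsection{Problem Statement}

Let $\Theta$ and $\mc Y$ be measurable spaces, let $\mu_\theta(y)\ge0$ be a known jointly measurable kernel, and let $\pi$ be a probability measure on $\Theta$. For a probability measure $G$ on $\Theta$, put $f_G(y)\defeq\int\mu_\theta(y)\,G(d\theta)$. We observe $Y_1,Y_2,\ldots$ and use two conditions.
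\begin{itemize}
\item[(C1)] \emph{Kernel}: for each $y$, we have $f_\pi(y)>0$ and $\sup_\theta\mu_\theta(y)<\infty$.
\item[(C2)] \emph{Target}: the $Y_k$ are i.i.d.\ with law $P$, and there is a $G^*$ such that $f^*\defeq f_{G^*}$ is positive $P$-almost surely and $P(\mu_\theta/f^*)\le1$ for all $\theta$.
\end{itemize}
Condition C2 holds for i.i.d.\ data when the $\mu_\theta$ are probability densities and $P$ has density $f_{G^*}$. We then call the model \emph{well specified}. For finite $\Theta$, under C1, it holds for every $P$: take a maximizer of $P\log(f_G/f_\pi)$ and use the Kuhn--Tucker conditions for log-optimal portfolios \cite[Section 16.2]{cth}.

Under C2, $f_G/f^*\in\mc U(P)$ for every $G$. We measure the error of $G$ by
\[
\rho(G)\defeq\rho(f_G/f^*),\qquad R(G)\defeq P\log(f^*/f_G).
\]
In a well specified model these are $h^2(f^*,f_G)$ and $D(f^*\Vert f_G)$.

\subsection{Algorithm}

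Fix observation weights $a_k>0$ and floors $1>\lambda_1\ge\lambda_2\ge\cdots>0$. Outside Section~\ref{sec:track}, our theorems use $a_k=1$. Define
\[
A_k\defeq\sum_{i=1}^ka_i,\qquad\oP_k\defeq\frac1{A_k}\sum_{i=1}^ka_i\delta_{Y_i},\qquad\ell_k(G)\defeq A_k\oP_k\log f_G.
\]
Let $\mc G_k$ be the set of probability measures $G$ that have a bounded $\pi$-density $g\ge\lambda_k$. These sets increase with $k$.

The algorithm produces $G_k\in\mc G_k$, with density $g_k$ and mixture $f_k\defeq f_{G_k}$. It starts from $G_0=\pi$ and, on receiving $Y_k$, computes
\begin{equation}\label{eq:alg}
\tg_k(\theta)=g_{k-1}(\theta)\,\oP_k\frac{\mu_\theta}{f_{k-1}},\qquad
g_k(\theta)=\max\{\lambda_k,\tg_k(\theta)/\eta_k\}.
\end{equation}
Here $\eta_k$ is chosen so that $\int g_k\,d\pi=1$. Since $\int\tg_k\,d\pi=1$, continuity provides such a value in $[1,1/(1-\lambda_k)]$. Each $g_k$ is bounded by C1.

If $\Theta=\{1,\dots,I\}$, $\pi$ is uniform, $a_k=1$, and $\lambda_k=Ic_0$, then \eqref{eq:alg} is the pair of projections in \cite[Section IV-B]{nsw}. We do not need the truncation of the empirical distribution used in the analysis there.

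\subsection{Risk Bound}

Take $a_k=1$, fix $\gamma\in(0,1]$, and define
\[
W_n\defeq\max_{n/2\le k\le n}\E\sup_H\big\{\ell_k(H)-\ell_k(G^*)+\gamma k\rho(H)\big\},
\]
where $H$ ranges over all probability measures on $\Theta$. A maximum likelihood estimator $\widehat G_n$ has $\ell_n(\widehat G_n)\ge\ell_n(G^*)$, and hence
\begin{equation}\label{eq:mle}
\E\rho(\widehat G_n)\le\frac{W_n}{\gamma n}.
\end{equation}
We call \eqref{eq:mle} the \emph{likelihood-ratio bound}. Uniform control of the likelihood ratio is the usual route to rates for maximum likelihood \cite{ws,vdg}. The AAM iterate satisfies almost the same bound.

\begin{theorem}\label{thm:main}
Assume C1 and C2, and take $a_k=1$. Let $n\ge2$ and $\beta\in(0,1]$. Let $G\in\mc G_{\lceil n/2\rceil}$ have density $g$, and let
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{1,\log(\sup g/\lambda_n)\}.
\end{equation}
Then, with $\kappa=10\Lambda$,
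\begin{align}
\E\rho(G_n)&\le(1+\beta)\frac{W_n+nR(G)}{\gamma n}+\frac{8\kappa\Lambda}{\beta\gamma^2n},\label{eq:main}\\
\E R(G_n)&\le R(G)+\kappa\,\E\rho(G_n).\label{eq:mainR}
\end{align}
If $R(H)\le\kappa_0\rho(H)$ for all $H$, where $\kappa_0\ge1$, then both bounds also hold with $\kappa=\kappa_0$.
\end{theorem}

\begin{remark}
The algorithm does not depend on $G$, $\gamma$, $\beta$, or a time horizon. The target $G^*$ may be singular with respect to $\pi$, in which case $G$ is taken to be a smoothed version of it. If $nR(G)+\Lambda^2=o(W_n)$, a suitable $\beta$ makes \eqref{eq:main} equal to $1+o(1)$ times \eqref{eq:mle}. This is a comparison of risk bounds. It does not assert that $G_n$ and $\widehat G_n$ are asymptotically equivalent.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The first two steps allow general weights $a_k$ and do not use C2. For a fixed $G$, define
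\[
B_k\defeq\ell_k(G)-\ell_k(G_k),\qquad X_k\defeq\log\frac{f_G(Y_k)}{f_{k-1}(Y_k)},\qquad B_0\defeq0.
\]

\begin{lemma}\label{lem:path}
Assume C1. Let $1\le j\le n$ and $G\in\mc G_j$, and let $\Lambda$ satisfy \eqref{eq:Lambda}. For every data sequence,
\begin{align}
B_k&\le B_{k-1}+a_kX_k\qquad(k\ge1),\label{eq:step}\\
B_n+\sum_{k=j}^nB_k&\le A_n\Lambda.\label{eq:path}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $g'$ be the density of a member of $\mc G_k$. Then $(\tg_k/g_k-\eta_k)(g'-g_k)\le0$ pointwise. Indeed, the first factor vanishes where $g_k>\lambda_k$, and elsewhere the first factor is nonpositive and the second nonnegative. Integration gives
\begin{equation}\label{eq:M}
\int g'\,\frac{\tg_k}{g_k}\,d\pi\le1.
\end{equation}
Write $H(d\theta|y)\defeq\mu_\theta(y)H(d\theta)/f_H(y)$. If $H$ and $H'$ have $\pi$-densities bounded away from zero and infinity, Jensen's inequality gives
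\begin{equation}\label{eq:E}
\int\log\frac{dH'}{dH}(\theta)\,H(d\theta|y)\le\log\frac{f_{H'}(y)}{f_H(y)}.
\end{equation}
Average \eqref{eq:E} over $\oP_k$ with $H=G_{k-1}$ and $H'=G_k$. By Jensen's inequality and \eqref{eq:M},
\begin{equation}\label{eq:ascent}
\oP_k\log\frac{f_k}{f_{k-1}}\ge\int\tg_k\log\frac{g_k}{g_{k-1}}\,d\pi\ge-\log\int g_{k-1}\frac{\tg_k}{g_k}\,d\pi\ge0.
\end{equation}
Thus $B_k\le\ell_k(G)-\ell_k(G_{k-1})=B_{k-1}+a_kX_k$. This is \eqref{eq:step}, a form of the ``be the leader'' inequality \cite{kv}.

Now introduce the expected counts under $G$,
\[
N_k(d\theta)\defeq\sum_{i=1}^ka_i\,G(d\theta|Y_i),\qquad N_0\defeq0,
\]
and put $\phi_k\defeq\log(g_k/\lambda_n)$, which is nonnegative for $0\le k\le n$. Let $j\le k\le n$. Jensen's inequality and \eqref{eq:M} give
\[
\iint\log\frac{f_G(y)\,g_{k-1}(\theta)}{f_{k-1}(y)\,g_k(\theta)}\,G(d\theta|y)\,\oP_k(dy)\le\log\int g\,\frac{\tg_k}{g_k}\,d\pi\le0.
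\]
This is the combination of the three and four point properties of \cite{ct} for the present problem. Multiply it by $A_k$ and use \eqref{eq:ascent} to obtain
\[
B_k\le\int(\phi_k-\phi_{k-1})\,dN_k\le\int\phi_k\,dN_k-\int\phi_{k-1}\,dN_{k-1}.
\]
The second inequality holds because $N_k\ge N_{k-1}$ and $\phi_{k-1}\ge0$. Summing over $k$ gives
\[
\sum_{k=j}^nB_k\le\int\phi_n\,dN_n=\int\log\frac{g_n}g\,dN_n+\int\log\frac g{\lambda_n}\,dN_n\le-B_n+A_n\Lambda,
\]
where the last step uses \eqref{eq:E} with $H=G$ and $H'=G_n$.
\end{IEEEproof}

Inequality \eqref{eq:path} controls an average of the $B_k$, and \eqref{eq:step} limits how fast they can rise. We balance the two by choosing the length of the averaging window. Under \eqref{eq:Lambda} we have $f_G\le e^\Lambda f_k$ for $k\le n$, so $B_k$ and $X_k$ are bounded above and their expectations are defined.

\begin{lemma}\label{lem:last}
Assume C1, let $2\le M\le n$, and put $\mc K\defeq\{k:n-M/2\le k\le n\}$. Suppose that $A_k\ge A_n/2$, $a_k\le A_n/M$, and $G\in\mc G_k$ for all $k\in\mc K$, and let $\Lambda$ satisfy \eqref{eq:Lambda}. Suppose that numbers $u\ge0$, $K\ge1$, and $e_k\ge0$ satisfy $e_n\le1+u$ and
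\begin{align}
\E B_k&\ge A_ke_k-A_nu&&(k\in\mc K),\label{eq:i}\\
\E X_{k+1}&\le Ke_k&&(k\in\mc K,\ k<n).\label{eq:ii}
\end{align}
Then $e_n\le(1+\beta)u+8K\Lambda/(\beta M)$ for every $\beta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
If $\beta M<4K$, the claim follows from $e_n\le1+u$. Otherwise let $t=\lfloor\beta M/(2K)\rfloor$, so that $2\le t\le M/2$ and $t\ge\beta M/(4K)$. Put $j=n-t+2$ and $\Sigma=\sum_{k=j}^{n-1}e_k$. The left side of \eqref{eq:path} has $t$ terms. Taking expectations and using \eqref{eq:i}, we get
\[
\Sigma\le2(\Lambda+tu).
\]
By \eqref{eq:step} and \eqref{eq:ii}, $\E B_n\le\E B_k+A_nK\Sigma/M$ for $j\le k\le n$. Averaging over the same $t$ terms and using \eqref{eq:path} again gives $\E B_n/A_n\le\Lambda/t+K\Sigma/M$. Hence, by \eqref{eq:i} at $k=n$,
\[
e_n\le u+\frac\Lambda t+\frac{2K}M(\Lambda+tu)=\Big(u+\frac\Lambda t\Big)\Big(1+\frac{2Kt}M\Big)\le(1+\beta)\Big(u+\frac{4K\Lambda}{\beta M}\Big).
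\]
\end{IEEEproof}

We can now prove Theorem~\ref{thm:main}, and may assume that $W_n$ and $R(G)$ are finite. Let
\[
M=n,\qquad e_k=\gamma\,\E\rho(G_k),\qquad u=W_n/n+R(G),\qquad K=\kappa/\gamma.
\]
For $n/2\le k\le n$, the definition of $W_n$ gives
\[
\E B_k=-kR(G)-\E\big[\ell_k(G_k)-\ell_k(G^*)\big]\ge ke_k-nu,
\]
which is \eqref{eq:i}. Lemma~\ref{lem:elem}(b) with $z=f_G/f^*$ and $x=f_k/f^*$ gives
\begin{equation}\label{eq:kappa}
P\log(f_G/f_k)\le\kappa\rho(G_k)\qquad(k\le n)
\end{equation}
for $\kappa=10\Lambda$. The left side equals $R(G_k)-R(G)\le R(G_k)$, so \eqref{eq:kappa} also holds for $\kappa=\kappa_0$ under the additional hypothesis. As $Y_{k+1}$ is independent of $G_k$, \eqref{eq:kappa} implies \eqref{eq:ii}. Lemma~\ref{lem:last} now yields \eqref{eq:main}, and \eqref{eq:kappa} at $k=n$ yields \eqref{eq:mainR}.

\section{Stationary Mixtures}\label{sec:stat}

Throughout this section the observations are i.i.d., $a_k=1$, and Theorem~\ref{thm:main} is used with $\gamma=1/12$ and $\beta=1$.

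\subsection{Application: Finite Mixtures and Log-Optimal Portfolios}

Let $\Theta=\{1,\dots,I\}$ with $I\ge2$, and let $\pi$ be uniform. Condition C1 then says only that the $\mu_i(y)$ are finite and not all zero.

\begin{theorem}\label{thm:finite}
Assume C1, let $P$ be arbitrary, and let $n\ge4$.
\begin{itemize}
\item[(a)] With $\lambda_k=1/(k+1)$,
\[
\E\rho(G_n)\le C\,\frac{I+\log^2n}n,\qquad\E R(G_n)\le C\,\frac{(I+\log^2n)\log(In)}n.
\]
\item[(b)] If all weights of $G^*$ are at least $c_0\in(0,1/I)$ and $\lambda_k=Ic_0$, then
\[
\E\rho(G_n)\le C\,\frac{I+\log^2(1/c_0)}n.
\]
\item[(c)] If $I\le n$ and $\mu_i$ is the point mass at $i$, every estimator has $\E h^2(f^*,\hat f)\ge cI/n$ for some $G^*$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:vol}, applied to $\{f_H/f^*\}$ with $M=k$, gives $W_n\le10(I-1)$. For (a), take $G=(1-2/n)G^*+(2/n)\pi$ and $\Lambda=\log(I(n+1))$. Then $R(G)\le-\log(1-2/n)\le4/n$ and $\Lambda^2\le C(I+\log^2n)$. For (b), take $G=G^*$ and $\Lambda=\max\{1,\log(1/c_0)\}$.

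For (c), let $r=\lfloor I/2\rfloor$. For $0\le\alpha\le1/2$ and $\sigma\in\{-1,1\}^r$, let $f_{\sigma,\alpha}$ give the masses $(1\pm\alpha\sigma_j)/(2r)$ to the points $2j-1$ and $2j$. Then
\begin{equation}\label{eq:cube}
h^2(f_{\sigma,\alpha},f_{\sigma',\alpha})=\frac{1-\sqrt{1-\alpha^2}}r\,\Delta(\sigma,\sigma'),\qquad\frac{\alpha^2}2\le1-\sqrt{1-\alpha^2}\le\alpha^2.
\end{equation}
Apply Lemma~\ref{lem:ass} with $\alpha^2=r/(4n)$.
\end{IEEEproof}

Part (b) covers the setting of \cite{nsw}. Its constant involves neither the alphabet size nor a lower bound on the components. For even $I$, all weights in the proof of (c) are at least $1/(2I)$, so (b) with $c_0=1/(2I)$ has the optimal order for every even $I\le n$.

For portfolios, let $Y_k$ be a nonzero vector of nonnegative price relatives and let $\mu_i(y)=y_i$. Then \eqref{eq:alg} is the adaptive form of Cover's algorithm, and $R(G_n)$ is the growth rate lost by holding $G_n$ in period $n+1$. Sum the bound in (a), using $R(G_n)\le\log(4I)$ for $n\le3$. Over $N\ge2$ periods of any i.i.d.\ market, the expected logarithm of the ratio of the log-optimal wealth to the AAM wealth is at most
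\[
C(I+\log^2N)\log(IN)\log N.
\]
Assets are allowed to lose all their value. The universal portfolio \cite{cov2} has a smaller regret, but it integrates over the simplex of portfolios.

We next show that the number of iterations cannot in general be reduced by more than a constant factor.

\begin{theorem}\label{thm:few}
Let $1\le\tau\le n$. Suppose that the iterate is updated by \eqref{eq:alg} only at multiples of $\tau$, using all data seen so far, and is otherwise left unchanged. There is a well specified model with two components and true weights $(3/4,1/4)$ for which $\E\rho(G_n)\ge c\tau/n$, whatever the floors.
\end{theorem}
\begin{IEEEproof}
Let $\mc Y=\{-1,1\}$, $\alpha=\sqrt{\tau/n}/20$, and $\mu_{1,2}(y)=(1\pm\alpha y)/2$. Let $w$ be the current weight of $\mu_1$, let $z=\alpha(2w-1)$, and let $\bar y$ be the sample mean. The first half of \eqref{eq:alg} changes $w$ by
\[
\frac{2\alpha w(1-w)(\bar y-z)}{1-z^2},
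\]
which is at most $\alpha|\bar y-z|$ in absolute value. The second half clips the result to an interval containing $w$, and so cannot lengthen the move. At time $k$ we have $\E|\bar y-z|\le k^{-1/2}+3\alpha/2$. Summing over $k=\tau,2\tau,\ldots$ up to $n$ shows that the final weight satisfies
\[
\E|w-\tfrac12|\le\frac{2\alpha\sqrt n}\tau+\frac{3\alpha^2n}{2\tau}\le\frac18.
\]
Hence $\E|w-\frac34|\ge\frac18$. The total variation distance between $f_n$ and $f^*$ is $\alpha|w-\frac34|$, so $\E\rho(G_n)\ge\alpha^2/128$.
\end{IEEEproof}

\subsection{Application: Gaussian Location Mixtures}

Let $\Theta=[-L,L]^d$ with $L>0$, let $\pi$ be uniform, and let $\mu_\theta$ be the Gaussian density on $\R^d$ with mean $\theta$ and identity covariance. The data have density $f^*=f_{G^*}$, where $G^*$ is any distribution on $\Theta$. In this subsection constants may depend on $d$ and $L$. Put
\[
r_n\defeq\Big(\frac{\log n}{\log\log n}\Big)^d.
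\]

\begin{theorem}\label{thm:gauss}
With $\lambda_k=1/(k+1)$, for all sufficiently large $n$,
\[
\sup_{G^*}\E D(f^*\Vert f_n)\le C\,\frac{r_n+\log n}n,\qquad
\inf_{\hat f}\sup_{G^*}\E h^2(f^*,\hat f)\ge c\,\frac{r_n}n.
\]
In particular, for $d\ge2$ the AAM iterate attains the minimax order in both Kullback--Leibler divergence and squared Hellinger distance.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Jia, Polyanskiy, and Wu \cite{jpw} proved that $D(f_H\Vert f_{H'})\le\kappa_0h^2(f_H,f_{H'})$ for all $H,H'$ supported in a fixed ball, where $\kappa_0$ depends only on its radius and on $d$. We use Theorem~\ref{thm:main} with this $\kappa_0$.

Split $\Theta$ into $n^d$ equal cubes, and form $G'$ by spreading the $G^*$-mass of each cube uniformly over it. Its $\pi$-density is at most $n^d$. Joint convexity of $D$ and $D(\mu_\theta\Vert\mu_{\theta'})=|\theta-\theta'|^2/2$ give $R(G')\le2dL^2/n^2$. Thus $G=(1-2/n)G'+(2/n)\pi$ has $nR(G)\le C$, and we may take $\Lambda=(d+1)\log(n+1)$. It remains to show that $W_n\le Cr_n$.

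Let $b=L\sqrt d$, $t=2\sqrt{\log n}$, and $s=\lceil3\log n/\log\log n\rceil$. Define
\[
\widetilde\mu_\theta(y)\defeq\mu_0(y)e^{-|\theta|^2/2}\sum_{j<s}\frac{\langle\theta,y\rangle^j}{j!}.
\]
For $|y|\le t$ and large $n$, Taylor's formula gives
\[
\Big|\frac{\widetilde\mu_\theta(y)}{\mu_\theta(y)}-1\Big|\le e^{2bt}\frac{(bt)^s}{s!}=n^{-3/2+o(1)}\le\frac1n.
\]
Also, $x_H\defeq f_H/f^*$ satisfies $|\log x_H(y)|\le2b|y|+b^2/2$ for all $y$. Put
\[
\widetilde x_H(y)\defeq
\begin{cases}
\dfrac{n}{(n+1)f^*(y)}\displaystyle\int\widetilde\mu_\theta(y)\,H(d\theta),&|y|\le t,\\[2mm]
e^{-2b|y|-b^2/2},&|y|>t.
\end{cases}
\]
Then $0<\widetilde x_H\le x_H$, so $\widetilde x_H\in\mc U(P)$ and $\rho(x_H)\le\rho(\widetilde x_H)$. Moreover,
\[
\log x_H(y)\le\log\widetilde x_H(y)+\frac3n+(4b|y|+b^2)\mathbf 1_{\{|y|>t\}}.
\]
By the Gaussian tail bound, the last term has $P$-integral at most $n^{-2+o(1)}\le1/n$, uniformly in $G^*$. The functions $\widetilde x_H$ form a convex set. Its affine dimension is at most $s^d$, because each of them is determined affinely by a polynomial of degree less than $s$. Lemma~\ref{lem:vol} therefore gives $W_n\le10s^d+4\le Cr_n$.

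\emph{Lower bound.} We use orthogonal perturbations of the mixing density, as in \cite{pw,kg}. Now let $s=\lfloor c_1\log n/\log\log n\rfloor$, with $c_1>0$ to be chosen. Let $\mc V$ be the space of real polynomials $\psi$ of degree less than $s$ in each variable with $\int\psi\,d\pi=0$. It has dimension $r=s^d-1$. Define
\[
F_\psi\defeq\int\mu_\theta\,\psi(\theta)\,\pi(d\theta),\qquad\|\psi\|_*^2\defeq\int\frac{F_\psi^2}{f_\pi}.
\]
Expansion in products of Legendre polynomials shows that the absolute values of the monomial coefficients of $\psi$ sum to at most $C^s\|\psi\|_2$, where the norm is that of $L^2(\pi)$. Let $\xi$ be a standard Gaussian vector and put $\psi^\sharp(y)\defeq\E\psi(y+\sqrt{-1}\,\xi)$. This real polynomial satisfies $\int\psi^\sharp\mu_\theta=\psi(\theta)$, since all positive integer powers of a circular complex Gaussian variable have mean zero. If $Y$ has density $f_\pi$ and is independent of $\xi$, then
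\[
\int(\psi^\sharp)^2f_\pi\le C^{2s}\|\psi\|_2^2\,\E(1+|Y|+|\xi|)^{2ds}\le s^{Cs}\|\psi\|_2^2.
\]
By the Cauchy--Schwarz inequality, $\|\psi\|_2^2=\int\psi^\sharp F_\psi\le s^{Cs}\|\psi\|_2\|\psi\|_*$. Using the coefficient bound once more, and taking $c_1$ small enough, we get
\[
\sup_\Theta|\psi|\le s^{Cs}\|\psi\|_*\le n^{1/4}\|\psi\|_*.
\]

Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $\mc V$ for $\|\cdot\|_*$, and let $\delta=1/(2\sqrt n)$. For large $n$, the functions $1+\delta\sum_j\sigma_j\psi_j$ are $\pi$-densities with values in $[1/2,3/2]$. Their mixtures $f_\sigma$ satisfy $2f_\pi\le(\sqrt{f_\sigma}+\sqrt{f_{\sigma'}})^2\le6f_\pi$ and $\int(f_\sigma-f_{\sigma'})^2/f_\pi=4\delta^2\Delta(\sigma,\sigma')$. Hence
\[
\tfrac13\delta^2\Delta(\sigma,\sigma')\le h^2(f_\sigma,f_{\sigma'})\le\delta^2\Delta(\sigma,\sigma').
\]
Since $n\delta^2=1/4$, Lemma~\ref{lem:ass} gives the lower bound.
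\end{IEEEproof}

\begin{remark}
By \eqref{eq:mle}, the proof also shows that maximum likelihood over distributions on $\Theta$ has risk $O(r_n/n)$. The minimax order is therefore $r_n/n$ for every $d\ge1$. For comparison, the bound for the nonparametric maximum likelihood estimator in \cite{sg} is $(\log n)^{d+1}/n$, and \cite{jpw} characterizes the minimax rate by an entropy without evaluating it. The batch problem is under active study \cite{zha,loc}, and we claim no priority for this by-product.
\end{remark}

\section{Time-Varying Mixtures}\label{sec:track}

The adaptive algorithm was motivated in \cite{nsw} by slowly varying systems. In this section the system need not approach any steady state.

\subsection{Setting}

Let $\mu_1,\dots,\mu_I$ be probability densities satisfying C1, with $I\ge2$, and let $\pi$ be uniform. The observations are independent, and $Y_k$ has density $f_k^*=f_{G_k^*}$. We assume that
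\begin{equation}\label{eq:drift}
h(f_k^*,f_{k+1}^*)\le\varepsilon\qquad\text{for all }k,
\end{equation}
where $0<\varepsilon\le1$. This restricts only the densities. If the components are nearly dependent, the weights $G_k^*$ may jump.

Fix an integer memory $m\ge2$. We run \eqref{eq:alg} with $\lambda_k=1/m$ and
\[
\oP_k=\Big(1-\frac1{\min\{k,m\}}\Big)\oP_{k-1}+\frac1{\min\{k,m\}}\,\delta_{Y_k}.
\]
Equivalently, $a_k=1$ for $k\le m$, while $a_k=(1-1/m)^{m-k}$ and $A_k=ma_k$ for $k\ge m$.

\subsection{Application: Tracking a Drifting Mixture}

\begin{theorem}\label{thm:track}
Under \eqref{eq:drift}, for every $n\ge2m$,
\begin{equation}\label{eq:track}
\E h^2(f_n^*,f_n)\le C\Big(\frac{I+\log^2m}m+m^2\varepsilon^2\Big).
\end{equation}
With $J=I+\log^2(1/\varepsilon)$ and $m=\lceil(J/\varepsilon^2)^{1/3}\rceil$, the right side is at most $C(J\varepsilon)^{2/3}$.

Conversely, let $I\varepsilon\le1$ and let $\mu_i$ be the point mass at $i$. For every $n$ and every estimator $\hat f$ based on $Y_1,\dots,Y_n$, some sequence satisfying \eqref{eq:drift} has $\E h^2(f_n^*,\hat f)\ge c(I\varepsilon)^{2/3}$.
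\end{theorem}
\begin{IEEEproof}
We apply Lemma~\ref{lem:last} with $M=m$. For $k\in\mc K$ we have $k\ge m$, so $A_k/A_n=(1-1/m)^{n-k}\ge1/2$, and $a_i/A_k\le1/m$ for all $i\le k$. Define
\[
\overline G_k\defeq\frac1{A_k}\sum_{i=1}^ka_iG_i^*,\qquad\bar f_k\defeq f_{\overline G_k},\qquad\delta\defeq2m\varepsilon.
\]
Thus $\E\oP_k$ has density $\bar f_k$. Under the weights $a_i/A_k$, the age $k-i$ is at least $j$ with probability at most $(1-1/m)^j$. Its second moment is therefore at most $2m^2$, and convexity gives $h^2(\bar f_k,f_k^*)\le2m^2\varepsilon^2$. It follows that
\begin{equation}\label{eq:near}
h(\bar f_k,f_n^*)\le\delta,\qquad h(f_k^*,f_n^*)\le\delta\qquad(k\in\mc K).
\end{equation}

Take $G=(1-1/m)\overline G_n+\pi/m$ and $\Lambda=\log(Im)$, and put
\[
e_k\defeq\frac{\E h^2(f_n^*,f_k)+\delta^2}{24},\qquad u\defeq\frac{10I}m+41\delta^2.
\]
Clearly $e_n\le1+u$. For $k\in\mc K$ we have $\bar f_k\le2\bar f_n$. Lemma~\ref{lem:elem}(b) and \eqref{eq:near} give
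\[
D(\bar f_k\Vert f_G)\le\frac2m+D(\bar f_k\Vert\bar f_n)\le\frac2m+40\delta^2.
\]
Applying Lemma~\ref{lem:vol} to $\oP_k$ and the set $\{f_H/\bar f_k\}$, we obtain
\begin{align*}
\frac{\E B_k}{A_k}&=-D(\bar f_k\Vert f_G)-\E\oP_k\log\frac{f_k}{\bar f_k}\\
&\ge\frac{\E h^2(\bar f_k,f_k)}{12}-\frac{10I}m-40\delta^2\ge e_k-u.
\end{align*}
The last step uses $h^2(f_n^*,f_k)\le2h^2(\bar f_k,f_k)+2\delta^2$. This proves \eqref{eq:i}.

Next, $f_{k+1}^*\le Im\,f_k$. For $k\in\mc K$ with $k<n$, independence, Lemma~\ref{lem:elem}(b), and \eqref{eq:near} give
\[
\E X_{k+1}\le\E D(f_{k+1}^*\Vert f_k)\le10\Lambda\,\E h^2(f_{k+1}^*,f_k)\le480\Lambda e_k.
\]
This is \eqref{eq:ii} with $K=480\Lambda$. Lemma~\ref{lem:last} with $\beta=1$ gives \eqref{eq:track}, since $\Lambda^2\le C(I+\log^2m)$. For the stated choice of $m$ we have $\log^2m\le CJ$, and the second claim follows.

For the converse, use the distributions in \eqref{eq:cube}. Let
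\[
T=\big\lfloor\tfrac12(I/\varepsilon^2)^{1/3}\big\rfloor\ge1,\qquad
\alpha_k=\varepsilon\min\{T,\max\{0,k-n+T\}\},\qquad f_k^*=f_{\sigma,\alpha_k}.
\]
Then $\frac14(I\varepsilon)^{1/3}\le\alpha_n\le\frac12$. Condition \eqref{eq:drift} holds because $h(f_{\sigma,\alpha},f_{\sigma,\alpha'})\le|\alpha-\alpha'|$ for $\alpha,\alpha'\in[0,1/2]$. At most $T$ of the first $n$ observations depend on $\sigma$. For neighboring sign vectors, the laws of the data therefore have squared Hellinger distance at most $T^3\varepsilon^2/r\le I/(8r)\le1/2$. Lemma~\ref{lem:ass} with $v=\alpha_n^2/(2r)$ completes the proof.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

For i.i.d.\ data, one alternating minimization step per observation retains the likelihood-ratio risk bound of maximum likelihood, up to the factor and the additive terms in Theorem~\ref{thm:main}. This gives minimax rates for finite mixtures with $\log^2n\le I\le n$ and for compactly supported Gaussian location mixtures in two or more dimensions. The same argument gives the minimax tracking rate when $\log^2(1/\varepsilon)\le I\le1/\varepsilon$.

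All of these guarantees are in expectation and concern the fitted mixture rather than its weights. We have not determined whether the additive logarithmic terms are necessary, or whether the memory can be chosen without knowing the speed of the drift.

\begin{thebibliography}{99}

\bibitem{ct} I.~Csisz\'ar and G.~Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics \& Decisions}, Suppl.~1, pp.~205--237, 1984.

\bibitem{cov} T.~M. Cover, ``An algorithm for maximizing expected log investment return,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, pp.~369--373, 1984.

\bibitem{nsw} U.~Niesen, D.~Shah, and G.~Wornell, ``Adaptive alternating minimization algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~1423--1429, 2009.

\bibitem{cl} C.-N. Chu and Y.-H. Li, ``Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework,'' arXiv:2610.16335, 2026.

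\bibitem{dlh} H.~Daneshmand, A.~Lucchi, and T.~Hofmann, ``Starting small: Learning with adaptive sample sizes,'' in \emph{Proc. ICML}, 2016.

\bibitem{cm} O.~Capp\'e and E.~Moulines, ``On-line expectation--maximization algorithm for latent data models,'' \emph{J. Roy. Statist. Soc. B}, vol.~71, pp.~593--613, 2009.

\bibitem{oll} L.~Orseau, T.~Lattimore, and S.~Legg, ``Soft-Bayes: Prod for mixtures of experts with log-loss,'' in \emph{Proc. ALT}, 2017.

\bibitem{ajk} M.~Ahmadypour, T.~Javidi, and F.~Koushanfar, ``Estimating mixture distributions via stochastic mirror descent,'' arXiv:2605.24929, 2026.

\bibitem{mt} R.~Martin and S.~T. Tokdar, ``Asymptotic properties of predictive recursion: Robustness and rate of convergence,'' \emph{Electron. J. Statist.}, vol.~3, pp.~1455--1472, 2009.

\bibitem{mar} R.~Martin, ``On nonparametric estimation of a mixing density via the predictive recursion algorithm,'' arXiv:1812.02149, 2018.

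\bibitem{sg} S.~Saha and A.~Guntuboyina, ``On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising,'' \emph{Ann. Statist.}, vol.~48, pp.~738--762, 2020.

\bibitem{zha} Y.~Zhang, ``Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures,'' arXiv:2604.19725, 2026.

\bibitem{cmw} M.~Chae, R.~Martin, and S.~G. Walker, ``Fast nonparametric near-maximum likelihood estimation of a mixing density,'' arXiv:1712.03852, 2017.

\bibitem{bb} Y.~Baraud and L.~Birg\'e, ``Rho-estimators revisited: General theory and applications,'' \emph{Ann. Statist.}, vol.~46, pp.~3767--3804, 2018.

\bibitem{ds} A.~S. Dalalyan and M.~Sebbar, ``Optimal Kullback--Leibler aggregation in mixture density estimation by maximum likelihood,'' \emph{Math. Statist. Learn.}, vol.~1, pp.~1--35, 2018.

\bibitem{vdg} S.~van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

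\bibitem{yb} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, pp.~1564--1599, 1999.

\bibitem{bk} A.~Blum and A.~Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol.~35, pp.~193--205, 1999.

\bibitem{cat} O.~Catoni, \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics, 2007.

\bibitem{tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{cth} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{ws} W.~H. Wong and X.~Shen, ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Ann. Statist.}, vol.~23, pp.~339--362, 1995.

\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. System Sci.}, vol.~71, pp.~291--307, 2005.

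\bibitem{cov2} T.~M. Cover, ``Universal portfolios,'' \emph{Math. Finance}, vol.~1, pp.~1--29, 1991.

\bibitem{jpw} Z.~Jia, Y.~Polyanskiy, and Y.~Wu, ``Entropic characterization of optimal rates for learning Gaussian mixtures,'' in \emph{Proc. COLT}, 2023.

\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Sharp regret bounds for empirical Bayes and compound decision problems,'' arXiv:2109.03943, 2021.

\bibitem{kg} A.~K.~H. Kim and A.~Guntuboyina, ``Minimax bounds for estimating multivariate Gaussian location mixtures,'' \emph{Electron. J. Statist.}, vol.~16, 2022.

\bibitem{loc} ``Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models,'' arXiv:2612.29396, 2026.

\end{thebibliography}

\end{document}
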